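# Random embeddings for global optimization: Sharp success probabilities beyond isotropy

Claude

*Autonomous unpublished manuscript*

## Abstract

A random embedding replaces a high-dimensional optimization problem by its restriction to a random affine subspace. For objectives that vary slowly along a linear subspace, Makhlouf bounded the probability of success in terms of the statistical dimension of an elliptical cone. That bound has to be evaluated by simulation and applies only above the phase transition. We show that the probability $P_d$ that a random $d$-dimensional subspace meets an arbitrary ellipsoid satisfies $\Psi_d\le P_d\le\Psi_{d+1}$, where $\Psi_d$ is an explicit ratio of one-dimensional integrals. This determines the required embedding dimension to within one, at every probability level. The resulting bound for anisotropic functions dominates Makhlouf's. Compared with the best possible bound for this class, it loses at most five dimensions on average over probability levels. We also settle Makhlouf's conjecture on the ratio of the Lipschitz constants: it holds in relative error, but its proposed consequence for optimization requires an extra factor $\sqrt{D/d}$, where $D$ is the ambient dimension.

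# Chapter 1. Introduction

Global optimization becomes very expensive as the number of variables grows. Random embeddings reduce this cost by searching only along a random subspace, whose dimension the user must choose. If it is too large, little is saved. If it is too small, the subspace is unlikely to contain a good point.

For anisotropic objectives, the approximate minimizers contain an ellipsoid, so the choice depends on the probability that a random subspace meets an ellipsoid. This probability is usually estimated with inequalities that hold for all convex cones. In this work we use the quadratic structure of the ellipsoid instead, and determine the probability up to a shift of one dimension.

## 1.1 Problem definition

Let $f:\mathbb R^D\to\mathbb R$ attain its minimum $f^*$ over $\mathcal X\subseteq\mathbb R^D$ at a point $x^*$. Given $p\in\mathcal X$ and a matrix $A\in\mathbb R^{D\times d}$ with independent standard Gaussian entries, the reduced problem is
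$$\min_{y\in\mathbb R^d} f(Ay+p)\quad\text{s.t.}\quad Ay+p\in\mathcal X. \tag{RP}$$
Following [3], we call (RP) *$\varepsilon$-successful* if $p+\operatorname{range}(A)$ meets $G_\varepsilon:=\{x\in\mathcal X: f(x)\le f^*+\varepsilon\}$.

**Definition 1.1.1** (From [11]) Let $L_1>L_2>0$. The function $f$ has *anisotropic dimensionality* $d_a$, or is an *AD function*, if there is a subspace $\mathcal T$ of dimension $d_a$ such that
$$|f(x+\eta)-f(x)|\le L_1\|\eta\|,\qquad |f(x+\xi)-f(x)|\le L_2\|\xi\|$$
for all $x\in\mathbb R^D$, $\eta\in\mathcal T$, $\xi\in\mathcal T^\perp$, and no subspace of smaller dimension has this property.

The further requirements $L_1\gg L_2$ and $L_2\ll1$ of [11] will not be needed. We assume $1\le d_a<D$ and write
$$m:=D-d_a,\qquad \Delta:=x^*-p,\qquad l_i:=\frac{\varepsilon}{2L_i},\qquad \gamma:=\frac{L_1}{L_2},\qquad \rho:=\frac{\|\Delta\|}{l_1}.$$

## 1.2 State of the art

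If $f$ is constant along $\mathcal T^\perp$ and $\mathcal X=\mathbb R^D$, then (RP) succeeds almost surely once $d\ge d_a$ [14, 4]. For general Lipschitz functions, Cartis, Massart and Otemissov [3] bound from below the probability of meeting a ball of $\varepsilon$-minimizers.

Makhlouf [11] replaces the ball by the ellipsoid centered at $x^*$ with semi-axes $l_1$ along $\mathcal T$ and $l_2$ along $\mathcal T^\perp$, assumed to lie in $\mathcal X$. Let $C$ be the cone of directions from $p$ to this ellipsoid and $\delta(C)$ its statistical dimension. The main bound [11, Theorem 3.2.4] states that, if $\lambda:=\delta(C)-D+d\ge0$, then
$$\mathbb P[\text{(RP) is }\varepsilon\text{-successful}]\ \ge\ 1-4\exp\left(-\frac{\lambda^2/8}{\delta_{\min}+\lambda}\right), \tag{1.1}$$
where $\delta_{\min}:=\min(\delta(C),D-\delta(C))$. It comes from the approximate kinematic formula of [1], and $\delta(C)$ is estimated by simulation. Conjecture 3.3.1 of [11] proposes that $\delta(C)\approx D-d_a$ as soon as $\gamma$ is of order $\rho$. Corollary 3.3.1 of [11] infers that $d\gtrsim d_a$ is then enough for success.

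The general theory of cones has advanced since. In particular, Kabluchko [8] proved that circular cones have the least concentrated intrinsic volumes, in convex order, among cones of a given statistical dimension. A bound that depends only on $\delta(C)$ must still cover circular cones, so it cannot detect the narrower transition of an elongated cone.

Ellipsoids also arise as sublevel sets of quadratic losses. Larsen et al. [10] estimate the threshold dimension in that setting through the Gaussian width. Cheng et al. [5] give a predictor that accounts for the direction of $\Delta$, and present it as a mean-level approximation. Related approximations for expected random projections appear in [6].

Our proof passes through the law of $g^\top W^{-1}g$, where $W$ is a weighted Wishart matrix. For complex Gaussian vectors this law has a closed form [9, 7]. For real vectors there are $F$-distribution bounds in the Behrens–Fisher setting [12], and exact expressions for related quantities through functions of matrix argument [9, 13].

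## 1.3 Contributions

- Theorem 3.2.1 proves $\Psi_d\le P_d\le\Psi_{d+1}$ for every ellipsoid, every position of $p$ outside it and every $d$. The lower bound is exact for balls. To our knowledge, this comparison is new.
- Theorem 3.2.2 is the resulting bound for AD functions. It dominates (1.1) and the Lipschitz bound of [3] (Corollary 3.3.2).
- Theorem 3.2.3 compares this bound with the true worst case over AD functions. The gaps, summed over all $d$, total at most $5$.
- Proposition 3.3.1 gives the statistical dimension of every elliptical cone to within one. Section 3.3.3 uses it to settle the conjecture of [11] and corrects the corollary drawn from it.

The tools of Chapter 2 are standard. We include short proofs of the forms we need.

# Chapter 2. Theoretical background

## 2.1 Convex geometry

An *ellipsoid* is a set $\mathcal E=c+\Sigma^{1/2}B$, where $B$ is the closed unit ball of $\mathbb R^D$ and $\Sigma\succeq0$. We allow $\Sigma$ to be singular.

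**Lemma 2.1.1** A linear subspace $\mathcal L$ meets $\mathcal E$ if and only if the quadratic form of $M:=\Sigma-cc^\top$ is nonnegative on $\mathcal L^\perp$.

*Proof.* The minimum of $\langle z,\cdot\rangle$ over $\mathcal E$ is $\langle z,c\rangle-\|\Sigma^{1/2}z\|$. By strict separation, $\mathcal L$ misses $\mathcal E$ exactly when this number is positive for some $z\in\mathcal L^\perp$. Since $z$ may be replaced by $-z$, this happens exactly when $z^\top Mz<0$ for some $z\in\mathcal L^\perp$. □

Suppose that $0\notin\mathcal E$. The lemma with $\mathcal L=\{0\}$ shows that $M$ has a negative eigenvalue. It has only one, counted with multiplicity, because its form is nonnegative on $c^\perp$.

**Definition 2.1.1** Let $-\kappa$ be the negative eigenvalue of $M$ and $\omega_1\ge\dots\ge\omega_n$ its positive eigenvalues. The *apertures* of $\mathcal E$ are the numbers $a_i:=\omega_i/\kappa$.

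If $\Sigma\succ0$, then $n=D-1$. For a ball, all apertures are equal.

## 2.2 Conic integral geometry

For a closed convex cone $C$, let $\Pi_C$ be the projection onto $C$, $C^*$ the dual cone and $v_0(C),\dots,v_D(C)$ the conic intrinsic volumes. Put
$$P_d(C):=\mathbb P[\operatorname{range}(A)\cap C\neq\{0\}].$$
If $C$ is generated by a compact convex set that avoids the origin, then $C$ is closed and contains no line, and $P_d(C)$ is the probability that $\operatorname{range}(A)$ meets that set.

We use the following facts from [1]. With $g\sim\mathcal N(0,I_D)$,
$$\delta(C):=\sum_j j\,v_j(C)=D-\mathbb E\operatorname{dist}^2(g,C)=\mathbb E\operatorname{dist}^2(g,C^*). \tag{2.1}$$
If $C$ is not a subspace, the Crofton and Gauss–Bonnet formulas read
$$P_d(C)=2\,(v_{D-d+1}+v_{D-d+3}+\cdots),\qquad v_1+v_3+\cdots=\tfrac12 .$$

**Lemma 2.2.1** If $C$ is not a subspace, then $\sum_{d=1}^DP_d(C)=\delta(C)+\frac12$.

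*Proof.* In the sum of the Crofton formulas, $v_j$ has coefficient $2\lceil j/2\rceil$. This equals $j$ for even $j$ and $j+1$ for odd $j$. □

## 2.3 Comparison of distributions

**Lemma 2.3.1**

(i) Let $\varphi_1,\varphi_2$ be positive probability densities on $(0,\infty)$. If $\varphi_1/\varphi_2$ is nonincreasing, then $\int_0^1\varphi_1\ge\int_0^1\varphi_2$.

(ii) Let $Z_1,Z_2$ be centered Gaussian vectors with covariances $\Gamma_1\preceq\Gamma_2$. Then $\mathbb E F(Z_1)\le\mathbb EF(Z_2)$ for every seminorm $F$.

*Proof.* For (i), integrate $\varphi_1(r)\varphi_2(s)\ge\varphi_2(r)\varphi_1(s)$ over $r<1<s$. For (ii), $Z_2$ has the law of $Z_1$ plus an independent centered Gaussian vector, so Jensen's inequality applies. □

Our bounds use the following extension of the incomplete beta function.

**Definition 2.3.1** For a list $b=(b_1,\dots,b_N)$ of positive numbers and an integer $0<k<N$, let
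$$\Phi_k(b):=\frac{\int_0^1 r^{k/2-1}\prod_{i=1}^N(1+b_ir)^{-1/2}\,dr}{\int_0^\infty r^{k/2-1}\prod_{i=1}^N(1+b_ir)^{-1/2}\,dr}.$$
We set $\Phi_0:=1$, and write $(b,\beta)$ for the list $b$ with $\beta>0$ appended.

Throughout, chi-square variables in the same formula are independent.

**Proposition 2.3.1**

(i) We have $\Phi_k(b)\le\Phi_k(b,\beta)$ for $0\le k<N$, and $\Phi_k(b,\beta)\le\Phi_{k-1}(b)$ for $1\le k\le N$.

(ii) If every $b_i$ equals $\beta$ and $0<k<N$, then $\Phi_k(b)=\mathbb P[\chi^2_k/\chi^2_{N-k}\le\beta]$.

(iii) Let $q_i:=b_i/(1+b_i)$, $\nu:=\sum q_i$ and $\sigma^2:=\sum q_i(1-q_i)$. For $0<k<N$ and $t:=|k-\nu|$, the number
$$\exp\left(-\frac{t^2}{4\sigma^2+4t/3}\right)$$
is an upper bound on $\Phi_k(b)$ if $k\ge\nu$, and on $1-\Phi_k(b)$ if $k\le\nu$.

*Proof.* (i) The cases involving $\Phi_0$ are trivial. The others follow from Lemma 2.3.1(i), since $(1+\beta r)^{-1/2}$ decreases and $(r/(1+\beta r))^{1/2}$ increases.

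(ii) The density of $\chi_k^2/\chi^2_{N-k}$ is proportional to $s^{k/2-1}(1+s)^{-N/2}$. Substitute $s=\beta r$.

(iii) With $r=e^x$ we have $\Phi_k(b)=\int_{-\infty}^0e^\psi\big/\int_{\mathbb R}e^\psi$, where
$$\psi(x):=\frac{kx}2-\frac12\sum_i\log(1+b_ie^x)$$
is concave. If $xy\le0$, concavity gives $\psi(x)\le\psi(x+y)+\psi(0)-\psi(y)$. Exponentiating and integrating over a half-line, we find that $e^{\psi(0)-\psi(y)}$ bounds $\Phi_k(b)$ when $y\ge0$, and bounds $1-\Phi_k(b)$ when $y\le0$.

Let $S$ be a sum of independent Bernoulli variables with means $q_i$. For $|y|<3$, Bernstein's bound on the moment generating function [2] gives
$$2(\psi(0)-\psi(y))=\log\mathbb Ee^{y(S-k)}\le y(\nu-k)+\frac{\sigma^2y^2}{2(1-|y|/3)}.$$
Take $y=(k-\nu)/(\sigma^2+t/3)$. □

# Chapter 3. Functions with anisotropic dimensionality

## 3.1 Ellipsoids of approximate minimizers

Let $\Pi_1,\Pi_2$ be the orthogonal projections onto $\mathcal T$ and $\mathcal T^\perp$. Define
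$$f_0(x):=L_1\|\Pi_1(x-x^*)\|+L_2\|\Pi_2(x-x^*)\|,\qquad K:=\{x\in\mathbb R^D:f_0(x)\le\varepsilon\}.$$
Every AD function satisfies $f\le f^*+f_0$, so $K\cap\mathcal X\subseteq G_\varepsilon$. If $p\in K$, success is certain. We assume from now on that $p\notin K$.

The function $f_0$ is itself an AD function. Its dimensionality is exactly $d_a$, because a subspace of dimension greater than $m$ contains a direction of $\mathcal T$, along which the slope at $x^*$ is $L_1>L_2$. Hence $f_0$ is the worst case in its class.

For $\theta=(\theta_1,\theta_2)\in[0,\infty)^2$, put
$$\Sigma_\theta:=\varepsilon^2\left(\frac{\theta_1}{L_1^2}\Pi_1+\frac{\theta_2}{L_2^2}\Pi_2\right),\qquad \mathcal E_\theta:=x^*+\Sigma_\theta^{1/2}B,$$
and let $\Theta:=\{\theta\in[0,\infty)^2:\theta_1+\theta_2\le1\}$. The ellipsoid of [11] corresponds to $\theta^\circ:=(1/4,1/4)$.

**Proposition 3.1.1** We have $K=\bigcup_{\theta\in\Theta}\mathcal E_\theta\subseteq\mathcal E_{(1,1)}$.

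*Proof.* If $x=x^*+\Sigma_\theta^{1/2}w$ with $\|w\|\le1$ and $\theta\in\Theta$, the Cauchy–Schwarz inequality gives
$$f_0(x)=\varepsilon\left(\sqrt{\theta_1}\,\|\Pi_1w\|+\sqrt{\theta_2}\,\|\Pi_2w\|\right)\le\varepsilon.$$
Conversely, for $x\in K$ take $\theta_i:=L_i\|\Pi_i(x-x^*)\|/\varepsilon$. Then $\theta\in\Theta$ and $x=x^*+\Sigma_\theta^{1/2}w$ for a vector $w$ with $\|\Pi_iw\|^2=\theta_i$. The last inclusion holds because $\mathcal E_\theta$ grows with $\theta_1$ and $\theta_2$. □

The apertures of $\mathcal E_\theta-p$ are explicit. Write $\Delta=\Delta_1e_1+\Delta_2e_2$ with $\Delta_i\ge0$ and unit vectors $e_1\in\mathcal T$, $e_2\in\mathcal T^\perp$. Let
$$\mathcal W_1:=\mathcal T\cap e_1^\perp,\qquad \mathcal W_2:=\mathcal T^\perp\cap e_2^\perp,\qquad s_i:=\theta_i\varepsilon^2/L_i^2.$$
The matrix $\Sigma_\theta-\Delta\Delta^\top$ acts as the scalar $s_i$ on $\mathcal W_i$. Its two other eigenvalues are those of
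$$\begin{pmatrix}s_1-\Delta_1^2&-\Delta_1\Delta_2\\-\Delta_1\Delta_2&s_2-\Delta_2^2\end{pmatrix}. \tag{3.1}$$

## 3.2 Lower bounds

### 3.2.1 The probability of meeting an ellipsoid

Let $\mathcal E$ be an ellipsoid with $0\notin\mathcal E$ and apertures $a=(a_1,\dots,a_n)$, in decreasing order. For $1\le D-d\le n$, define
$$\Psi_d:=\Phi_{D-d}(a,a_n)=\frac{\displaystyle\int_0^1\frac{r^{(D-d)/2-1}\,dr}{\sqrt{(1+a_nr)\prod_{i=1}^n(1+a_ir)}}}{\displaystyle\int_0^\infty\frac{r^{(D-d)/2-1}\,dr}{\sqrt{(1+a_nr)\prod_{i=1}^n(1+a_ir)}}}.$$
Set $\Psi_d:=1$ if $d\ge D$, and $\Psi_d:=0$ if $D-d>n$. For $d\ge1$, the latter case occurs only when $\Sigma$ is singular.

**Theorem 3.2.1** For every $1\le d\le D$, the probability $P_d:=\mathbb P[\operatorname{range}(A)\cap\mathcal E\ne\emptyset]$ satisfies
$$\Psi_d\ \le\ P_d\ \le\ \Psi_{d+1}. \tag{3.2}$$
More precisely, if $k:=D-d$ lies between $1$ and $n$, then
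$$\Phi_k(a,a_n)\le P_d\le\Phi_k(a,a_1)\le\Phi_{k-1}(a). \tag{3.3}$$
In particular, $P_d=\Psi_d$ when all apertures are equal.

The proof rests on the next lemma. It expresses a density through an explicit factor and a remainder $h$. We do not compute $h$, but we show that it varies slowly enough to matter by at most one dimension.

**Lemma 3.2.1** Let $a_1\ge\dots\ge a_n>0$ and $1\le k\le n$. Let $g_0,\dots,g_n$ be independent standard Gaussian vectors in $\mathbb R^k$, and put
$$W:=\sum_{i=1}^na_ig_ig_i^\top,\qquad R:=g_0^\top W^{-1}g_0.$$
Then $R$ has a density proportional to
$$r^{k/2-1}\,h(r)\prod_{i=1}^n(1+a_ir)^{-1/2},$$
where $h>0$, the function $\sqrt{1+a_nr}\,h(r)$ is nonincreasing, and $\sqrt{1+a_1r}\,h(r)$ is nondecreasing. Consequently,
$$\Phi_k(a,a_n)\le\mathbb P[R\le1]\le\Phi_k(a,a_1).$$

*Proof.* The matrix $W$ is the Gram matrix of $k$ independent vectors $Y_1,\dots,Y_k\in\mathbb R^n$ with law $\mathcal N(0,\operatorname{diag}(a))$. It is almost surely invertible, and $\sqrt{\det W}=\operatorname{vol}(Y_1,\dots,Y_k)$, the volume of the parallelepiped that they span.

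Given $W$, the vector $W^{-1/2}g_0$ has law $\mathcal N(0,W^{-1})$. Its unconditional density at $v\in\mathbb R^k$ is therefore
$$(2\pi)^{-k/2}\,\mathbb E\left[\sqrt{\det W}\,e^{-v^\top Wv/2}\right].$$
The law of $W$ is invariant under orthogonal conjugation. We may thus replace $v^\top Wv$ in this expectation by $\|v\|^2W_{11}=\|v\|^2\|Y_1\|^2$. Polar coordinates show that $R=\|W^{-1/2}g_0\|^2$ has density
$$\frac{r^{k/2-1}}{2^{k/2}\Gamma(k/2)}\,\mathbb E\left[F(Y_1)\,e^{-r\|Y_1\|^2/2}\right],\qquad F(y):=\mathbb E\operatorname{vol}(y,Y_2,\dots,Y_k).$$
The volume in the definition of $F$ is the distance from $y$ to $\operatorname{span}(Y_2,\dots,Y_k)$, multiplied by a factor that does not depend on $y$. Hence $F$ is a seminorm. It is finite by Hadamard's inequality, and positive for $y\neq0$ because $k\le n$.

Absorbing the exponential into the Gaussian density of $Y_1$ gives
$$\mathbb E\left[F(Y_1)e^{-r\|Y_1\|^2/2}\right]=h(r)\prod_{i=1}^n(1+a_ir)^{-1/2},$$
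where
$$h(r):=\mathbb EF(Z_r),\qquad Z_r\sim\mathcal N\left(0,\operatorname{diag}\left(\frac{a_i}{1+a_ir}\right)\right).$$
For $\beta>0$, homogeneity shows that $\sqrt{1+\beta r}\,h(r)$ is the mean of $F$ under the centered Gaussian law with covariance
$$\operatorname{diag}\left(a_i\,\frac{1+\beta r}{1+a_ir}\right).$$
Every diagonal entry is nonincreasing in $r$ when $\beta=a_n$, and nondecreasing when $\beta=a_1$. Lemma 2.3.1(ii) gives the two monotonicity claims.

Finally, the density of $R$ divided by the integrand of $\Phi_k(a,\beta)$ is proportional to $\sqrt{1+\beta r}\,h(r)$. Lemma 2.3.1(i) gives the two inequalities. □

*Proof.* (Theorem 3.2.1) The case $d=D$ is trivial, so let $k=D-d\ge1$. The subspace $\operatorname{range}(A)^\perp$ is uniformly distributed, and so has the law of the range of a $D\times k$ Gaussian matrix $G$. In an orthonormal eigenbasis of $M$, the rows of $G$ are independent standard Gaussian vectors, and $G^\top MG=\kappa(W-g_0g_0^\top)$ with $W=\sum_{i=1}^n a_ig_ig_i^\top$. Lemma 2.1.1 yields
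$$P_d=\mathbb P\left[\sum_{i=1}^na_ig_ig_i^\top\succeq g_0g_0^\top\right]. \tag{3.4}$$

If $k>n$, then $W$ has a nontrivial kernel, to which $g_0$ is almost surely not orthogonal. Thus $P_d=0=\Psi_d$.

If $k\le n$, the event in (3.4) is almost surely the event $R\le1$. Lemma 3.2.1 and Proposition 2.3.1(i) give (3.3). The same proposition gives $\Phi_{k-1}(a)\le\Phi_{k-1}(a,a_n)=\Psi_{d+1}$, and (3.2) follows. □

**Remark** Let $u\in(0,1)$ and let $d_u$ be the least $d\ge 1$ with $\Psi_d\ge u$. By (3.2), the least dimension that meets $\mathcal E$ with probability at least $u$ is $d_u$ or $d_u-1$. This holds however close $u$ is to $0$ or $1$.

### 3.2.2 Lower bound for AD functions

Write $\Psi_d(\theta)$ for the quantity $\Psi_d$ of the ellipsoid $\mathcal E_\theta-p$. By (3.1), evaluating it takes one quadratic equation and two one-dimensional integrals.

**Theorem 3.2.2** Let $f$ be an AD function and $1\le d\le D$. For every $\theta\in\Theta$ with $\mathcal E_\theta\subseteq\mathcal X$,
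$$\mathbb P[\text{(RP) is }\varepsilon\text{-successful}]\ \ge\ \Psi_d(\theta).$$

*Proof.* Proposition 3.1.1 gives $\mathcal E_\theta\subseteq K\cap\mathcal X\subseteq G_\varepsilon$. Apply Theorem 3.2.1 to $\mathcal E_\theta-p$. □

### 3.2.3 Optimality of the lower bound

The set $K$ is not an ellipsoid, so we must still measure what is lost by using ellipsoids at all. Assume $K\subseteq\mathcal X$. Let $P_d^*$ be the least success probability over all AD functions with the given $\mathcal T,L_1,L_2$ and minimizer $x^*$. Let $\Psi_d^*:=\sup_{\theta\in\Theta}\Psi_d(\theta)$.

**Theorem 3.2.3** For all $1\le d\le D$ we have $\Psi_d^*\le P_d^*$. Moreover:

(i) $\displaystyle\sum_{d=1}^D\left(P_d^*-\Psi_d^*\right)\le5$.

(ii) $P_d^*\le\Psi^*_{d+1+\min(d_a,\,D-d_a)}$.

(iii) If $p\notin\mathcal E_{(1,1)}$, then $P_d^*\le\Psi_{d+1}(1,1)$. The right-hand side is our lower bound at $\theta=(1/2,1/2)$ for dimension $d+1$ and accuracy $\sqrt2\,\varepsilon$.

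The sum in (i) is the area between two nondecreasing step functions. It therefore equals the average, over $u\in(0,1)$, of the dimension that $\Psi^*$ requires for success probability $u$ minus the dimension truly required.

*Proof.* The first claim is Theorem 3.2.2. Let $C$ and $C_\theta$ be the cones generated by $K-p$ and $\mathcal E_\theta-p$. Since $f_0$ is the worst case, $P_d^*=P_d(C)$. Proposition 3.1.1 gives $C=\bigcup_{\theta\in\Theta}C_\theta$, and together with Theorem 3.2.1 it gives (iii). All these cones are invariant under the group $O(\mathcal W_1)\times O(\mathcal W_2)$, which fixes $e_1$ and $e_2$.

(i) Fix unit vectors $w_i\in\mathcal W_i$, with $w_i:=0$ if $\mathcal W_i=\{0\}$. For $g\sim\mathcal N(0,I_D)$, let
$$\zeta:=\langle g,e_1\rangle e_1+\langle g,e_2\rangle e_2+\|\Pi_{\mathcal W_1}g\|\,w_1+\|\Pi_{\mathcal W_2}g\|\,w_2,\qquad\bar\zeta:=\mathbb E\zeta.$$
The vectors $g$ and $\zeta$ lie in the same orbit, so they have the same distance to each of the cones. The four coefficients of $\zeta$ are $1$-Lipschitz functions of $g$. By the Gaussian Poincaré inequality [2], each has variance at most $1$, so $\mathbb E\|\zeta-\bar\zeta\|^2\le4$.

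Let $\bar x:=\Pi_C(\bar\zeta)$ and choose $\theta\in\Theta$ with $\bar x\in C_\theta$. Then
$$\mathbb E\operatorname{dist}^2(\zeta,C_\theta)\le\mathbb E\|\zeta-\bar x\|^2\le\operatorname{dist}^2(\bar\zeta,C)+4\le\mathbb E\operatorname{dist}^2(\zeta,C)+4,$$
where the last step is Jensen's inequality. By (2.1), $\delta(C)-\delta(C_\theta)\le4$. Lemma 2.2.1 turns this into
$$\sum_{d=1}^D\left(P_d(C)-P_d(C_\theta)\right)\le4.$$
On the other hand, (3.2) gives
$$\sum_{d=1}^D\left(P_d(C_\theta)-\Psi_d(\theta)\right)\le\sum_{d=1}^D\left(\Psi_{d+1}(\theta)-\Psi_d(\theta)\right)\le1.$$
Adding the two inequalities proves (i).

(ii) The argument is symmetric in $\mathcal T$ and $\mathcal T^\perp$, so we prove the bound with shift $1+d_a$. We may assume $d<m$, since otherwise the right-hand side is $1$. Then $\mathcal W:=\mathcal W_2$ has dimension $m-1\ge1$.

Fix a unit vector $w\in\mathcal W$ and let $\bar x:=\Pi_C(w)$. We have $\bar x\ne0$, because $C$ contains $\Delta+(\varepsilon/L_2)w$, whose inner product with $w$ is positive. We have $\bar x\ne w$, because otherwise $C$ would contain the line $\mathbb Rw$ by invariance. Hence $0<\|\bar x\|<1$.

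The point $\bar x$ is fixed by every element of $O(\mathcal W)$ that fixes $w$. So $\bar x=\alpha e+\beta w$ with $\alpha\ge0$ and a unit vector $e\in\mathcal W^\perp$. From $\langle\bar x,w-\bar x\rangle=0$ we get $\beta=\|\bar x\|^2\in(0,1)$ and $\alpha^2=\beta(1-\beta)$.

For $x\in C$, the inequality $\langle x,w-\bar x\rangle\le0$ now reads $\langle x,w\rangle\le(\beta/\alpha)\langle x,e\rangle$. By invariance, it holds with any unit vector of $\mathcal W$ in place of $w$. Let
$$\mathcal S:=\mathbb Re\oplus\mathcal W,\qquad C_0:=\{x\in\mathcal S:\|\Pi_{\mathcal W}x\|\le(\beta/\alpha)\langle x,e\rangle\}.$$
We have shown that $\Pi_{\mathcal S}C\subseteq C_0$. Also, $C_0$ is the convex cone generated by the orbit of $\bar x$ under $O(\mathcal W)$. Thus $C_0\subseteq C_\theta$ for any $\theta\in\Theta$ with $\bar x\in C_\theta$.

Since $\dim\mathcal S=m>d$, the map $\Pi_{\mathcal S}A$ is almost surely injective, and its range is a uniform $d$-dimensional subspace of $\mathcal S$. So $P_d(C)$ is at most the probability that such a subspace meets $C_0\setminus\{0\}$. A uniform $(d+d_a)$-dimensional subspace of $\mathbb R^D$ intersects $\mathcal S$ in a subspace with this same law. Therefore
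$$P_d(C)\le P_{d+d_a}(C_0)\le P_{d+d_a}(C_\theta)\le\Psi_{d+d_a+1}(\theta).\qquad\square$$

## 3.3 Analysis of the lower bounds

### 3.3.1 Location and width of the transition

For an ellipsoid $\mathcal E$ that avoids the origin, with apertures $a_i$, put
$$q_i:=\frac{a_i}{1+a_i},\qquad\nu:=\sum_iq_i,\qquad\sigma^2:=\sum_iq_i(1-q_i).$$

**Corollary 3.3.1** Let $1\le d<D$ and $t>0$.

(i) If $d=D-\nu+t$, then $P_d\ge\Psi_d\ge1-\exp\left(-\dfrac{t^2}{4\sigma^2+4t/3}\right)$.

(ii) If $d=D-\nu-1-t$, then $P_d\le\exp\left(-\dfrac{t^2}{4\sigma^2+4t/3}\right)$.

*Proof.* Let $k=D-d$. In (i), $k=\nu-t<n$ and $\Psi_d\ge\Phi_k(a)$. In (ii), either $k>n$ and $P_d=0$, or $P_d\le\Phi_{k-1}(a)$ with $k-1=\nu+t$. Apply Proposition 2.3.1(iii) in both cases. □

Very large and very small apertures contribute almost nothing to $\sigma^2$. For example, take $\theta=\theta^\circ$, $\Delta\in\mathcal T$ and fixed $d_a\le D/2$, and let $\rho$ and $\gamma/\rho$ tend to infinity. Then $\sigma^2\to0$, whereas the parameter $\delta_{\min}$ in (1.1) stays close to $d_a$, by the next result.

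**Proposition 3.3.1** The cone $C$ generated by $\mathcal E$ satisfies $\nu\le\delta(C)\le\nu+1$.

*Proof.* Use coordinates $z_0,\dots,z_{D-1}$ in an orthonormal eigenbasis of $M$, where $z_0$ corresponds to $-\kappa$. Put $a_i=q_i=0$ for $n<i<D$. All sums below run over $1\le i<D$.

The open set $\{z:z^\top Mz<0\}$ has two connected components. They can be written either as $\{\pm\langle z,c\rangle>\|\Sigma^{1/2}z\|\}$ or as $\{\pm z_0>(\sum a_iz_i^2)^{1/2}\}$. Choosing the sign of the first basis vector and taking closures, we get
$$C^*=\{z:\langle z,c\rangle\ge\|\Sigma^{1/2}z\|\}=\Big\{z:z_0\ge\big(\textstyle\sum a_iz_i^2\big)^{1/2}\Big\}.$$

As is usual for statistical dimensions [1], we bound the distances in (2.1) with test points. Let $g$ be a standard Gaussian vector with coordinates $g_0,\dots,g_{D-1}$, and put
$$s:=\Big(\sum q_i(1-q_i)g_i^2\Big)^{1/2},\qquad x:=\big(s,(q_ig_i)_{i\ge1}\big),\qquad x':=\big(s,((1-q_i)g_i)_{i\ge1}\big).$$
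Since $a_i(1-q_i)^2=q_i(1-q_i)$, we have $x'\in C^*$. Since $q_i^2=a_iq_i(1-q_i)$, the Cauchy–Schwarz inequality gives $\langle x,z\rangle\ge0$ for all $z\in C^*$, so $x\in C$. Finally,
$$\mathbb E\|g-x'\|^2=1+\sigma^2+\sum q_i^2=1+\nu,\qquad \mathbb E\|g-x\|^2=1+\sigma^2+\sum(1-q_i)^2=D-\nu.$$
Both bounds follow from (2.1). □

### 3.3.2 Comparison with earlier bounds

**Corollary 3.3.2** Whenever (1.1) applies, $\Psi_d(\theta^\circ)$ is at least its right-hand side. If $\mathcal E_\theta$ is a ball, $\Psi_d(\theta)$ is at least the bound of [3] for that ball.

*Proof.* We may assume $d<D$. If $\lambda\le11$, then $\lambda/8<\log4$ and the right-hand side of (1.1) is negative.

Let $\lambda>11$ and $t:=\nu-D+d$. Proposition 3.3.1 gives $10\lambda/11\le t\le\lambda$ and
$$\sigma^2\le\min(\nu,D-1-\nu)\le\delta_{\min}.$$
Corollary 3.3.1(i) then yields
$$\Psi_d(\theta^\circ)\ge1-\exp\left(-\frac{\lambda^2/5}{\delta_{\min}+\lambda}\right),$$
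which exceeds (1.1). For a ball, $\Psi_d(\theta)$ equals the intersection probability that [3] bounds from below. □

### 3.3.3 On the conjectured minimal ratio

Conjecture 3.3.1 of [11] does not specify the meaning of $\delta(C_{\theta^\circ})\approx m$. The next result covers both relative and additive error.

**Proposition 3.3.2** We have
$$(m-1)\frac{\gamma^2}{\gamma^2+\rho^2}\ \le\ \delta(C_{\theta^\circ})\ \le\ m+1+(d_a-1)\frac{l_1^2}{\Delta_1^2},$$
where the upper bound assumes $\Delta_1>0$. If $\Delta\in\mathcal T$, then
$$0\ \le\ \delta(C_{\theta^\circ})-\frac{m\gamma^2}{\gamma^2+\rho^2-1}-\frac{d_a-1}{\rho^2}\ \le\ 1. \tag{3.5}$$

*Proof.* Let $\omega$ be the positive eigenvalue of (3.1), with $s_i=l_i^2$. Then
$$\nu=(d_a-1)\frac{l_1^2}{l_1^2+\kappa}+(m-1)\frac{l_2^2}{l_2^2+\kappa}+\frac{\omega}{\omega+\kappa}.$$
We have $\kappa\le\|\Delta\|^2$ because $M\succeq-\Delta\Delta^\top$, and $\kappa\ge-e_1^\top Me_1=\Delta_1^2-l_1^2$. If $\Delta\in\mathcal T$, then $\kappa=(\rho^2-1)l_1^2$ and $\omega=l_2^2=\gamma^2l_1^2$. All claims now follow from Proposition 3.3.1. □

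Thus $\gamma\ge\rho/\sqrt\eta$ ensures $\delta(C_{\theta^\circ})\ge(1-\eta)(m-1)$ for any $\eta\in(0,1)$, and (3.5) shows that the order $\rho$ is sharp. This proves the conjecture in relative error, in the regime where $m$ is large and $d_al_1^2/\Delta_1^2$ is small compared with $m$. The last condition makes precise the requirement in [11] that $p$ not be too close to the ellipsoid.

In additive error the conjecture is false. For fixed $\gamma$, $\rho>1$ and $d_a$, formula (3.5) shows that $m-\delta(C_{\theta^\circ})$ grows linearly with $D$. The embedding dimension depends on this additive error, and the correct statement is as follows.

**Theorem 3.3.1**

(i) Let $f$ be an AD function, $\mathcal E_{\theta^\circ}\subseteq\mathcal X$ and $d_a<d<D$. Then
$$\mathbb P[\text{(RP) is }\varepsilon\text{-successful}]\ \ge\ \mathbb P\left[\frac{\chi^2_{D-d}}{\chi^2_{d-d_a}}\le\frac{\gamma^2}{\rho^2}\right].$$
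If $\gamma\ge\rho$, this holds for $d_a\le d<D$ with $\chi^2_{d-d_a+1}$ in the denominator.

(ii) Let $f=f_0$, $\Delta\in\mathcal T$ and $\rho\ge4$, and put $\mu:=3m/(3+16\gamma^2/\rho^2)$. If $d\le\mu/2$, then
$$\mathbb P[\text{(RP) is }\varepsilon\text{-successful}]\ \le\ e^{-\mu/22}.$$

*Proof.* (i) We use $\mathcal E_{(0,1/4)}\subseteq\mathcal E_{\theta^\circ}\subseteq G_\varepsilon$. Let $\beta:=\gamma^2/\rho^2=l_2^2/\|\Delta\|^2$.

The probability (3.4) cannot increase when apertures are lowered or deleted. Suppose that $j\ge D-d$ of the apertures are at least $\beta$. Lemma 3.2.1 with $j$ equal weights and Proposition 2.3.1(ii) then give
$$P_d\ge\mathbb P\left[\chi^2_{D-d}/\chi^2_{j+1-D+d}\le\beta\right].$$
Since $\kappa\le\|\Delta\|^2$, the $m-1$ apertures $l_2^2/\kappa$ are at least $\beta$. Taking $j=m-1$ proves the first claim.

Now let $\gamma\ge\rho$, that is, $l_2\ge\|\Delta\|$. Then $\Delta_1>0$, because $p\notin K$. The matrix (3.1) has trace $l_2^2-\|\Delta\|^2$ and determinant $-\Delta_1^2l_2^2$. So $\kappa$ is the positive root of
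$$Q(x):=x^2+(l_2^2-\|\Delta\|^2)x-\Delta_1^2l_2^2,$$
and the positive eigenvalue is $\omega=\Delta_1^2l_2^2/\kappa$. Since
$$Q(\Delta_1\|\Delta\|)=\Delta_1(\|\Delta\|-\Delta_1)(l_2^2-\|\Delta\|^2)\ge0,$$
we have $\kappa\le\Delta_1\|\Delta\|$, and hence $\omega/\kappa\ge\beta$. We may therefore take $j=m$.

(ii) Success requires meeting $K\subseteq\mathcal E_{(1,1)}$. For this ellipsoid, $\kappa=(\rho^2-4)l_1^2\ge\frac34\rho^2l_1^2$, and $m$ of the $D-1$ apertures equal $4\gamma^2l_1^2/\kappa$. Thus
$$\mu':=D-1-\nu=\sum_i(1-q_i)\ge\mu,\qquad\sigma^2\le\mu'.$$
Apply Corollary 3.3.1(ii) with $t=\mu'-d\in[\mu'/2,\mu']$. Then $t^2/(4\sigma^2+4t/3)\ge3\mu'/64\ge\mu/22$. □

As $L_2\to0$, point (i) recovers the threshold $d\ge d_a$ of [14] with no loss. The same $d-d_a+1$ degrees of freedom appear in the analysis of that limiting case in [4].

Point (ii) shows that Corollary 3.3.1 of [11] fails if its implied constants do not depend on $D$. With $\gamma/\rho$ and $d_a$ fixed, the success probability can be exponentially small in $D$, even when $d$ is a small fixed fraction of $D$.

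**Corollary 3.3.3** For each $u\in(0,1)$ there are constants $0<c_1<1<c_2$, depending only on $u$, with the following property. Let $\mathcal X=\mathbb R^D$, $\rho\ge4$ and $2d_a\le d\le c_1D$.

(i) If $\gamma\ge c_2\,\rho\sqrt{D/d}$, the success probability is at least $u$ for every AD function and every direction of $\Delta$.

(ii) If $\gamma\le c_1\,\rho\sqrt{D/d}$, it is less than $u$ for $f=f_0$ and $\Delta\in\mathcal T$.

*Proof.* (i) Since $d-d_a\ge d/2$, the event in Theorem 3.3.1(i) contains the event
$$\frac{\chi^2_{D-d}/(D-d)}{\chi^2_{d-d_a}/(d-d_a)}\le\frac{c_2^2}{2}.$$
The variables $\chi_j^2/j$ are bounded away from $0$ and $\infty$ in probability, uniformly in $j\ge1$. So a large enough $c_2$ works.

(ii) We have $m\ge D/2$ and $3+16\gamma^2/\rho^2\le19c_1D/d$, so $\mu\ge3d/(38c_1)$. For small enough $c_1$, this gives $d\le\mu/2$ and $e^{-\mu/22}<u$. □

**Example 3.3.1** The default parameters of [11, Table 3.1] give $D=100$, $d_a=20$ and $\gamma=\rho=20$. Take $\Delta\in\mathcal T$ and $d=80$. By (3.5), $40\le\delta(C_{\theta^\circ})\le41.1$. Hence $\lambda^2/(8(\delta_{\min}+\lambda))\le21.1^2/480<\log4$, and the bound (1.1) is negative. Under the same assumptions, Theorem 3.3.1(i) gives a success probability of at least
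$$\mathbb P[\chi^2_{20}\le\chi^2_{60}]=\mathbb P[\operatorname{Bin}(39,\tfrac12)\ge10]>0.996,$$
by the beta–binomial identity and Hoeffding's inequality.

## 3.4 Applications

Theorem 3.2.1 allows any number of different scales. Let $\mathcal X=\mathbb R^D$ and $H\succ0$, and consider the two classes of objectives with minimizer $x^*$ defined by
$$|f(x)-f(y)|\le\|H^{1/2}(x-y)\|\qquad\text{and}\qquad f(x)\le f^*+\tfrac12(x-x^*)^\top H(x-x^*).$$
The second contains the quadratic models of training losses studied in [10, 5]. Put $\Sigma:=\varepsilon^2H^{-1}$ for the first class and $\Sigma:=2\varepsilon H^{-1}$ for the second.

**Corollary 3.4.1** Suppose $\Delta^\top\Sigma^{-1}\Delta>1$ and let $\mathcal E:=\Delta+\Sigma^{1/2}B$. In either class, the worst-case success probability lies in $[\Psi_d,\Psi_{d+1}]$ for every $d$. Moreover, the cone $C$ generated by $\mathcal E$ satisfies
$$\left|\delta(C)-\operatorname{tr}\left(\Sigma(\Sigma+\kappa I)^{-1}\right)\right|\le1,$$
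where $\kappa>0$ is the solution of $\Delta^\top(\Sigma+\kappa I)^{-1}\Delta=1$.

*Proof.* In both classes $p+\mathcal E\subseteq G_\varepsilon$. Equality holds for $\|H^{1/2}(x-x^*)\|$ and for the quadratic, respectively. Theorem 3.2.1 gives the first claim.

The equation for $\kappa$ is $\det(M+\kappa I)=0$, rewritten with the matrix determinant lemma. The positive eigenvalues of $M$ interlace the eigenvalues of $\Sigma$. Hence $T-1\le\nu\le T$, where $T$ is the trace in the statement. Proposition 3.3.1 gives the second claim. □

For the quadratic class, set $\kappa':=2\varepsilon/\kappa$. Then
$$D-T=\operatorname{tr}\left(H(H+\kappa'I)^{-1}\right),\qquad \kappa'\Delta^\top H(H+\kappa'I)^{-1}\Delta=2\varepsilon.$$
These are the equations that define the predictor of [5], before rounding to an integer. That predictor is therefore always within one of the center $D-\delta(C)$ of the transition for the full sublevel set. Corollary 3.3.1 supplies probability guarantees on both sides of it.

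# Chapter 4. Conclusion

The probability that a random subspace meets an ellipsoid is given, to within one dimension, by a ratio of one-dimensional integrals. For AD functions, this yields an explicit bound that holds for every embedding dimension, dominates the bound (1.1) of [11], and loses at most five dimensions on average against the true worst case. It also shows that, when $d$ is at least $2d_a$ and at most a small fraction of $D$, the ratio $L_1/L_2$ needed to guarantee success is of order $(\|x^*-p\|/l_1)\sqrt{D/d}$.

One question remains open. For the classes of Section 3.4, our bound loses at most one dimension at every probability level. For AD functions at a fixed level and unchanged accuracy, we proved only a loss of at most $1+\min(d_a,D-d_a)$. We do not know whether an absolute constant suffices there.
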